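# Decentralized Adaptive Gradient Methods That Converge for Every Learning-Rate Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive methods such as Adam are the usual choice for training neural networks, but they are hard to run over a network without a server. Chen, Karimi, Zhao and Li (2021) gave a general conversion of adaptive methods into decentralized ones. Their guarantee needs bounded gradients and second-moment estimates of sublinear total variation, which excludes Adam with a fixed $\beta_2$. In this paper, we first show that their conversion of Adam can diverge for every choice of $\beta_1,\beta_2$ and stepsize. We then give a conversion that needs neither condition. It synchronizes the *cumulative* learning rates of the nodes and uses no more communication. For every learning-rate rule, it attains the rate $O(1/\sqrt{NT})$ in the same weighted stationarity measure, with $N$ nodes and $T$ iterations. This yields a decentralized Adam-type method with linear speedup for all fixed $\beta_1,\beta_2$, on heterogeneous data and under bounded variance. Finally, for the original conversion, we replace total variation by quadratic variation and show that the resulting error floor is tight.

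## 1 Introduction

In decentralized training, each node holds its own data and exchanges messages only with its neighbors. Decentralized SGD is well understood in this setting: after a transient phase, $N$ nodes need $N$ times fewer iterations than one (Lian et al., 2017; Koloskova et al., 2020). Adaptive methods raise a further difficulty. Nodes with different data compute different learning rates, and unequal learning rates reweight the local objectives.

Chen et al. (2021) identified this problem and proposed to track the network average of the second-moment estimates. Their main theorem covers any rule for forming these estimates. However, it assumes bounded gradients, and its bound contains the total variation $\mathcal V_T$ of the estimates, divided by $T$. This term vanishes for AMSGrad and AdaGrad but not for Adam. The later analyses reviewed in Section 2.1 also assume bounded gradients and need $\beta_2\to1$. Our **contributions** are the following.

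- We prove that the variation term reflects a real failure. With the Adam rule, second-moment tracking can drive a convex objective to $+\infty$, even without momentum (Theorem 1).
- We give a framework whose bound has **no variation term and no bounded-gradient assumption**, for every rule (Theorem 2). Bounded heterogeneity is also unnecessary when the local losses are bounded below. The Adam instance has linear speedup for all fixed $\beta_1,\beta_2\in[0,1)$ (Theorem 3).
- We sharpen the main theorem of Chen et al. for their unchanged algorithm (Theorem 4). Together with Theorem 1, this shows that their version of Adam has worst-case rate $O(T^{-1/2})$ exactly when $1-\beta_2=O(T^{-1/4})$.

Section 2 gives the setting and the divergent example. Section 3 presents the framework and its applications, and Section 4 concludes. The remaining proofs are in the appendix.

**Notations.** Subscripts $t,i,l$ refer to iterations, nodes and coordinates. We write $\operatorname{av}_i y_i=\frac1N\sum_i y_i$ and $\bar y_t=\operatorname{av}_i y_{t,i}$. Products, powers, maxima and inequalities of vectors are coordinatewise, and $\|y\|_q^2=\sum_l q_ly_l^2$. We set
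$$J=\tfrac1N\mathbf 1\mathbf 1^\top,\quad \nabla_t=\nabla f(\bar x_t),\quad \Xi_t=\operatorname{av}_i\|x_{t,i}-\bar x_t\|^2,\quad \phi(u)=\max(u,1)^{-1/2}.$$
For a stepsize $\alpha$, a floor $\epsilon>0$ and parameters $\beta_1,\beta_2\in[0,1)$, we put
$$\eta=\alpha/\sqrt\epsilon,\qquad B=1/(1-\beta_1),\qquad \gamma=1-\beta_2 .$$
The symbols $\lesssim$, $\gtrsim$, $C$, $c_0$, $c_1$ involve only positive numerical constants.

## 2 Decentralized Adaptive Training and Divergence of Second-Moment Tracking

### 2.1 Related Work

**Decentralized adaptive methods.** DADAM (Nazari et al., 2019) does not coordinate learning rates, and Chen et al. (2021) showed that it can converge to a nonstationary point. Wang et al. (2024) analyze a decentralized Adam with bounded gradients and a common data distribution. Their bound does not vanish for fixed $\beta_2$. Liu et al. (2025) treat a compressed AMSGrad with bounded gradients and $1-\beta_2=O(1/T)$.

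The closest recent framework is LoDAdaC (Liu et al., 2026), which also allows local steps and compression. It assumes bounded gradients, restricts Adam to $1-\beta_2=O(T^{-1/2})$, and leaves bounded variance to future work. Its bound already measures the momentum error by squared increments. It has no term for disagreement between learning rates, which is the effect we study.

**Adaptive gradient methods.** Adam (Kingma and Ba, 2015) can diverge on a single node (Reddi et al., 2018). AdaShift (Zhou et al., 2019) delays the second moment, and LaProp (Ziyin et al., 2020) normalizes before applying momentum. ADOPT (Taniguchi et al., 2024) combines the two changes and converges on one node for any $\beta_2$. We use this ordering. It does not remove the bias between nodes.

**Cumulative stepsizes.** Balance conditions on cumulative stepsizes appear in asynchronous stochastic approximation (Borkar, 1998). With a server, Wang et al. (2021) correct local adaptive updates using the accumulated preconditioners. Our synchronization step adapts the logical clocks of Lamport (1978).

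### 2.2 Problem and Assumptions

We minimize $f=\operatorname{av}_i f_i$ over $\mathbb R^d$, where only node $i$ can query $f_i$. All nodes start at $x_{\rm init}$. We assume $f^*=\inf f>-\infty$ and $\Delta=f(x_{\rm init})-f^*>0$.

Node $i$ observes $g_{t,i}=\nabla f_i(x_{t,i})+\xi_{t,i}$. A quantity indexed by $t$ is *predictable* if it is determined before the gradients of iteration $t$ are drawn. The expectation $\mathbb E_t$ conditions on that history.

**A1.** Each $\nabla f_i$ is $L$-Lipschitz.

**A2.** $\|g_{t,i}\|_\infty\le G$ and $\|\nabla f_i(x)\|_\infty\le G$ for all $t,i,x$.

**A3.** Given the history, the $\xi_{t,i}$ are independent across nodes, with $\mathbb E_t\xi_{t,i}=0$ and $\mathbb E_t\|\xi_{t,i}\|^2\le\sigma^2$.

**A4.** The matrix $W$ is doubly stochastic and supported on the diagonal and the edges of an undirected graph. Moreover, $\lambda=\|W-J\|_2<1$.

These are the conditions used in the proofs of Chen et al., except that $W$ need not be symmetric. Our $\sigma^2$ corresponds to their $d\sigma^2$. **Theorems 2 and 3 do not use A2.**

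Let $\rho=1-\lambda$, and let $D$ be the diameter of the graph, with $D=1$ if $N=1$. We measure heterogeneity along the run by
$$\zeta^2=\frac1T\sum_{t=1}^T\mathbb E\operatorname{av}_i\|\delta_i(\bar x_t)\|^2,\qquad \delta_i=\nabla f_i-\nabla f .$$

### 2.3 Divergence of Second-Moment Tracking

A *rule* is a sequence of measurable maps giving nonnegative vectors $\hat v_{t,i}=r_t(g_{1,i},\dots,g_{t,i})$, together with a common initial value $\hat v_{-1,i}=\hat v_{0,i}=\hat v_0$. The *Adam rule* is
$$\hat v_{t,i}=\beta_2\hat v_{t-1,i}+\gamma g_{t,i}^2,\qquad \hat v_0=\epsilon\mathbf 1 .$$

> **Algorithm 1: second-moment tracking** (Chen et al., 2021, Algorithm 2)
>
> Set $m_{0,i}=0$ and $\tilde u_{1,i}=\hat v_0$. For $t=1,2,\dots$, each node $i$ computes:
> 1. $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i}$ and $\hat v_{t,i}=r_t(g_{1,i},\dots,g_{t,i})$.
> 2. $u_{t,i}=\max(\tilde u_{t,i},\epsilon)$.
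> 3. $x_{t+1,i}=\sum_jW_{ij}x_{t,j}-\alpha\, m_{t,i}/\sqrt{u_{t,i}}$.
> 4. $\tilde u_{t+1,i}=\sum_jW_{ij}(\tilde u_{t,j}+\hat v_{t,j}-\hat v_{t-1,j})$.

After multiplication by $\sqrt\epsilon$, Theorem 2 of Chen et al. bounds
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2_{\sqrt{\epsilon/\bar u_t}}\tag{1}$$
under A1–A4. The bound consists of SGD-type terms and a variation term that is at least
$$\frac{(\lambda+\beta_1B)G^2}{\rho}\cdot\frac{\mathbb E\mathcal V_T}{\epsilon\sqrt N\,T},\qquad \mathcal V_T=\sum_{t\le T}\sum_i\|\hat v_{t-1,i}-\hat v_{t-2,i}\|_1 .\tag{2}$$
Our first result shows that Algorithm 1 cannot do without some such term.

**Theorem 1.** *Fix $\beta_1,\beta_2\in[0,1)$ and $\lambda\in(0,1)$, and let $\nu=\min(\gamma,\rho)$. Run Algorithm 1 with the Adam rule and $\epsilon=1$ on two nodes, with $W=\lambda I+\rho J$. There is a one-dimensional convex problem satisfying A1–A4, with $L,\Delta\le1$ and $G^2=\sigma^2=20$, with the following property. For every $\alpha>0$, we have $f(\bar x_t)\to\infty$ almost surely, and*
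$$\frac1T\sum_{t=1}^T\mathbb E|f'(\bar x_t)|^2\gtrsim\lambda^2\min\Big(1,\frac{1-\beta_2}{1-\lambda}\Big)^2\qquad\text{for all }T\ge \frac{CB}{(\lambda\nu)^2}.\tag{3}$$
*Almost sure divergence also occurs on a problem whose gradient oracle does not depend on $t$.*

**Proof.** Label the nodes $+$ and $-$. For $\kappa\in(0,1]$, let $f(x)=\kappa x^2/2$ on $[-1,1]$ and $f(x)=\kappa(|x|-1/2)$ elsewhere. Set $f_\pm(x)=f(x)\mp x$ and $x_{\rm init}=1$.

Given deterministic magnitudes $M_{t,i}\in[2,\sqrt{20}]$, let $g_{t,i}=M_{t,i}$ with probability $\frac12(1+f_i'(x_{t,i})/M_{t,i})$, and let $g_{t,i}=-M_{t,i}$ otherwise. Then A1–A4 hold. Since $g_{t,i}^2=M_{t,i}^2$, the numbers $p_{t,i}=\phi(\tilde u_{t,i})\in(0,1]$ are deterministic. Put $\pi_t=(p_{t,+}-p_{t,-})/2$.

Expanding the momentum and using $|f'|\le\kappa$ gives
$$\frac{\bar x_{n+1}-1}{\alpha}\ge\sum_{t\le n}(1-\beta_1^t)\pi_t-\kappa n-Z_n\ge\sum_{t\le n}\pi_t-B-\kappa n-Z_n,\tag{4}$$
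where
$$Z_n=\sum_{k\le n}\operatorname{av}_i\Big(\sum_{t=k}^n(1-\beta_1)\beta_1^{t-k}p_{t,i}\Big)\xi_{k,i}.$$
The coefficients in parentheses are deterministic and lie in $[0,1]$, and $|\xi_{k,i}|\le7$. Azuma's inequality therefore gives
$$\mathbb P(Z_n>\kappa n/2)\le e^{-\kappa^2n/392}.\tag{5}$$
It remains to choose magnitudes for which $\sum_t\pi_t$ grows linearly.

*Oscillating magnitudes.* For $t\ge0$, define
$$S_t=\sin\nu t,\qquad y_t=\frac\nu\rho\Big(\lambda S_t+\rho\sum_{k=1}^tS_k\Big),\qquad V_{t,\pm}=12+S_t\pm y_t .$$
We have $|\sum_{k\le t}S_k|\le1/\sin(\nu/2)\le3/\nu$, so $|y_t|\le4$. The increment $y_t-y_{t-1}=\frac\nu\rho(S_t-\lambda S_{t-1})$ has modulus at most $2\nu$. Hence $|V_{t,\pm}-12|\le5$ and $|V_{t,\pm}-V_{t-1,\pm}|\le3\gamma$. We may therefore take
$$M_{t,\pm}^2=V_{t-1,\pm}+(V_{t,\pm}-V_{t-1,\pm})/\gamma\in[4,20].$$
This choice gives $\hat v_{t,\pm}=V_{t,\pm}-11\beta_2^t$. The matrix $W$ preserves the mean and multiplies the difference between the nodes by $\lambda$. By induction,
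$$\tilde u_{t+1,\pm}=12+(1\pm\chi)S_t-11\beta_2^t,\qquad \chi=\lambda\nu/\rho .$$

Since $\phi$ is $\frac12$-Lipschitz, deleting $11\beta_2^t$ changes $\sum_t\pi_t$ by at most $6/\nu$. On $[10,14]$ we have $\phi''\ge10^{-3}$. After the deletion, $\pi_{t+1}$ thus becomes
$$\frac12\int_{1-\chi}^{1+\chi}S_t\,\phi'(12+zS_t)\,dz\ \ge\ \chi\big(\phi'(12)S_t+10^{-3}S_t^2\big).$$
Using $\sum_{t=0}^{n-1}S_t^2\ge n/2-1/\nu$, we obtain $\sum_{t\le n}\pi_t\ge\chi n/2000-7/\nu$.

Take $\kappa=\chi/4000\ge\lambda\nu/4000$, and let $n_0$ be a large numerical multiple of $B/(\lambda\nu)^2$. For $n\ge n_0$, (4) and (5) give $\bar x_{n+1}\ge1+\alpha\kappa n/4$ with probability at least $1-e^{-\kappa^2n/392}\ge\frac12$. On this event $f'(\bar x_{n+1})=\kappa$, which proves (3) for $T\ge4n_0$. The Borel–Cantelli lemma gives divergence.

*A time-independent oracle.* Let $M_{t,-}^2=12$ and $M_{t,+}^2=12+2\iota\varsigma_t$, where $\iota\in(0,1]$ and $(\varsigma_t)_{t\in\mathbb Z}$ are independent uniform signs. Define the bounded, centered, stationary sequences
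$$A_t=\gamma\sum_{k\ge0}\beta_2^k\varsigma_{t-k},\qquad A'_t=\sum_{k\ge0}\lambda^{k+1}(A_{t-k}-A_{t-k-1}).$$
Then $\tilde u_{t+1,\pm}=12+\iota(A_t\pm A_t')+o(1)$. By the ergodic theorem and Taylor's formula, $\frac1n\sum_{t\le n}\pi_t$ converges almost surely to a constant of the form
$$\iota^2\phi''(12)\,\mathbb E[A_0A_0']+O(\iota^3).$$
Here $\mathbb E[A_0A_0']=\mathbb E[A_0^2]\sum_{k\ge0}\lambda^{k+1}\beta_2^k\gamma>0$. Fix $\iota$ small enough that the limit is positive, and call it $2\kappa$. Conditionally on $(\varsigma_t)$, both (4) and (5) hold, and divergence follows as before. ∎

The theorem includes $\beta_1=0$. In that case the same algorithm converges when $\lambda=0$ (see Theorem 4), so the failure is caused by the network.

## 3 Convergence for Every Learning-Rate Rule

### 3.1 Why Cumulative Learning Rates Should Agree

Suppose node $i$ scales its gradient by $\eta p_{t,i}$, and let $q_t=\operatorname{av}_ip_{t,i}$. When all nodes are at $x$, the mean direction is
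$$\operatorname{av}_ip_{t,i}\nabla f_i(x)=q_t\nabla f(x)+\operatorname{av}_i(p_{t,i}-q_t)\delta_i(x).$$
Algorithm 1 tries to make the last term small at each iteration. Local averaging cannot do this when the rule keeps changing quickly.

The iterates, however, move slowly. It is therefore enough to keep the *partial sums* of $p_{t,i}-q_t$ bounded. We call $\tau_{t,i}=\sum_{k\le t}p_{k,i}$ the *clock* of node $i$. A node keeps its clock close to the others by catching up whenever a neighbor is ahead.

### 3.2 A Clock-Synchronized Framework

> **Algorithm 2: clock-synchronized adaptive gradient method**
>
> Choose an integer $K\ge1$, and set $m_{0,i}=\tau_{0,i}=0$. For $t=1,2,\dots$, each node $i$ does the following.
> 1. Propose $a_{t,i}=\phi(\hat v_{t-1,i}/\epsilon)$, so that $\eta a_{t,i}=\alpha/\sqrt{\max(\hat v_{t-1,i},\epsilon)}$.
> 2. Let $\tau^+_{t,i}$ hold, in each coordinate, the largest clock value received so far ($0$ if none).
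> 3. Set $p_{t,i}=\min\{1,\max(a_{t,i},\ \tau^+_{t,i}-\tau_{t-1,i})\}$ and $\tau_{t,i}=\tau_{t-1,i}+p_{t,i}$.
> 4. Set $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)p_{t,i}g_{t,i}$ and $\hat v_{t,i}=r_t(g_{1,i},\dots,g_{t,i})$.
> 5. Set $x_{t+1,i}=\sum_jW_{ij}x_{t,j}-\eta m_{t,i}$.
> 6. Send $x_{t+1,i}$ and the coordinates $l\equiv t\pmod K$ of $\tau_{t,i}$ to the neighbors.

A message has at most $d+\lceil d/K\rceil$ numbers, compared with $2d$ in Algorithm 1. The applied learning rates remain governed by the rule, since Lemma A.2 shows that
$$\sum_{k\le t}a_{k,i}\le\tau_{t,i}\le\sum_{k\le t}\max_ja_{k,j}.\tag{6}$$
In particular, $p_{t,i}=a_{t,i}$ if the nodes always make equal proposals.

For an integer $H\ge1$, define
$$\ell=H+B,\qquad\Lambda=\frac1\rho+\ell,\qquad\Gamma^2=\Big(\frac1\rho+\frac{\ell^2}N\Big)\sigma^2+\Lambda^2\zeta^2,$$
$$R=\frac{\Delta}{\eta T}+\frac{\eta L\sigma^2}N+\eta^2L^2\Gamma^2 .\tag{7}$$

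**Theorem 2 (main result).** *Assume A1, A3 and A4, and let $H=KD$. Run Algorithm 2 with any rule, or more generally with any predictable proposals $a_{t,i}\in(0,1]^d$. If $\eta L\Lambda\le c_0$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(\bar x_t)\|_{q_t}^2+L^2\Xi_t\Big]\lesssim R,\qquad q_t=\operatorname{av}_ip_{t,i}.\tag{8}$$

The measure in (8) is at least as strong as (1), up to a factor $\sqrt2$. Indeed, for the proposals in line 1, Jensen's inequality gives
$$q_t\ge\operatorname{av}_ia_{t,i}\ge\big(1+\operatorname{av}_i\hat v_{t-1,i}/\epsilon\big)^{-1/2}\ge\sqrt{\epsilon/(2\bar u_t)}.\tag{9}$$
Here $\bar u_t$ is what Algorithm 1 would compute from the same estimates. It satisfies $\bar u_t\ge\max(\epsilon,\operatorname{av}_i\hat v_{t-1,i})$.

Choosing the stepsize gives a rate in terms of the problem data alone.

**Corollary 2.1.** *Assume A1, A3, A4 and one of the following.*

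*(i) $\operatorname{av}_i\|\delta_i(x)\|^2\le\zeta_0^2$ for all $x$.*

*(ii) Each $f_i$ is bounded below. In this case, set $\zeta_0^2=L\big(f(x_{\rm init})-\operatorname{av}_i\inf f_i\big)$.*

*Let $H=KD$, let $\Gamma_0$ be $\Gamma$ with $\zeta_0$ in place of $\zeta$, and take*
$$\eta=c_1\min\Big\{\sqrt{\frac{N\Delta}{L\sigma^2T}},\ \Big(\frac{\Delta}{L^2\Gamma_0^2T}\Big)^{1/3},\ \frac1{L\Lambda}\Big\}.$$
*Then, for every rule, the left side of (8) is at most a numerical multiple of*
$$R_T=\sqrt{\frac{L\Delta\sigma^2}{NT}}+\Big(\frac{L\Delta\Gamma_0}{T}\Big)^{2/3}+\frac{L\Delta\Lambda}T .$$

The leading term does not depend on the rule, the network, the heterogeneity, $\beta_1$ or $K$. With $K=d$, one extra scalar per message thus suffices for asymptotic linear speedup.

This term cannot be improved uniformly over rules. The constant rule $\hat v\equiv\epsilon\mathbf 1$ gives $q_t=\mathbf 1$, and reaching a small gradient norm $\varepsilon$ takes $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ stochastic gradients in the worst case (Arjevani et al., 2023).

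For the lower-order terms, take $K=1$ and fixed $\beta_1$. Suppose $D=O(1/\rho)$, as on cycles, tori and hypercubes with the usual weights. Since $D\le N$, we get $\Gamma_0^2=O(\sigma^2/\rho+\zeta_0^2/\rho^2)$ and $\Lambda=O(1/\rho)$. Under (i), all three terms of $R_T$ then match the bound of Koloskova et al. (2020) for nonadaptive decentralized SGD.

**Proof sketch of Theorem 2.** The full proof is in Appendix B.

*Step 1: Bounding the clock skew.* No clock is more than $H$ iterations behind another. The skews $s_{t,i}=\tau_{t,i}-\bar\tau_t$ therefore satisfy $\operatorname{av}_is_{t,i}^2\le H\sum_{k<H}q_{t-k}$.

*Step 2: Reparameterization.* We add $\eta\operatorname{av}_is_{t-1,i}\delta_i(\bar x_{t-1})$ to the usual momentum-corrected average. This cancels the bias of Section 3.1, up to an error proportional to $\bar x_t-\bar x_{t-1}$.

*Step 3: Weighted descent.* By Step 1, the skew is small in coordinates where recent learning rates were small. The remaining error can therefore be charged to the descent made in the previous $H$ iterations. This is why no lower bound on the learning rates, and hence no gradient bound, is needed.

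### 3.3 Application to Adam

For any rule with $\hat v_{t,i}\le V\mathbf 1$, (9) removes the weight in (8) at the cost of a factor $\sqrt{1+V/\epsilon}$. For the Adam rule, the weight can be removed without any such bound.

**Theorem 3.** *In the setting of Corollary 2.1, run Algorithm 2 with the Adam rule and any $\beta_1,\beta_2\in[0,1)$. Then*
$$\Big(\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|\Big)^2\lesssim\Big(1+\frac{\sigma+\zeta_0}{\sqrt\epsilon}\Big)R_T+\frac{R_T^2}{(1-\beta_2)\epsilon}.$$

The right side is $O(1/\sqrt{NT})$ for large $T$, and $\beta_2$ appears only in a term of order $1/T$. In particular, this guarantee holds on the problems of Theorem 1.

### 3.4 Application to Second-Moment Tracking

The same analysis sharpens the guarantee for Algorithm 1. Define
$$\omega_{t,l}=\frac1\epsilon\Big(\operatorname{av}_i[\hat v_{t-1,i}-\hat v_{t-2,i}]_l^2\Big)^{1/2},\qquad\psi(y)=\frac{y^2}{1+y}.$$

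**Theorem 4.** *Assume A1–A4. For every rule and every $\alpha>0$, Algorithm 1 satisfies*
$$\begin{aligned}\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t\|^2_{\sqrt{\epsilon/\bar u_t}}\lesssim{}&\frac\Delta{\eta T}+\frac{\eta L\sigma^2}N+\eta^2L^2\Big(\frac1\rho+B\Big)^2dG^2\\&+\frac{G^2}T\sum_{t\le T}\sum_{l\le d}\mathbb E\Big[\psi\Big(\frac{\lambda\omega_{t,l}}\rho\Big)+\beta_1^2B^2\,\psi\Big(\frac{\omega_{t,l}}\rho\Big)\Big].\end{aligned}$$

We have $\psi(y)\le y$ and $\sum_{t,l}\omega_{t,l}\le\mathcal V_T/(\epsilon\sqrt N)$. The last line is therefore never more than $B$ times (2).

Since also $\psi(y)\le y^2$, the new term is much smaller when the increments are small. For the Adam rule with $\epsilon\le G^2$, we have $\omega_{t,l}\le\gamma G^2/\epsilon$, and the last line is at most
$$\frac{dG^6}{\epsilon^2}\,(\lambda^2+\beta_1^2B^2)\Big(\frac{1-\beta_2}{1-\lambda}\Big)^2 .$$
The corresponding bound from (2) is linear in $1-\beta_2$ and grows like $\sqrt N$.

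On the problem class of Theorem 1, with $\beta_1=0$ and $\gamma\le\rho$, this floor matches (3) up to a numerical constant. For any fixed $\beta_1$ and $\lambda\in(0,1)$, the two theorems also determine how $\beta_2$ must depend on $T$. With a tuned stepsize, the worst-case rate over that class is $O(T^{-1/2})$ if and only if $1-\beta_2=O(T^{-1/4})$.

## 4 Conclusion

Keeping cumulative learning rates close is enough to decentralize any coordinatewise adaptive rule with linear speedup. Neither bounded gradients nor slowly varying second moments are needed. Second-moment tracking, in contrast, has an error floor that is quadratic in the increments of the rule.

The results have three limits. First, Algorithm 2 uses the ADOPT ordering rather than that of the original Adam. Second, the unweighted bounds depend polynomially on $1/\epsilon$, as do those of Chen et al., and show no worst-case advantage over SGD. Third, the clocks follow the nodes that propose larger learning rates, and we have not tested the practical effect of this.

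---

# Appendix

Appendix A proves two lemmas. Appendix B proves a general descent bound and deduces Theorem 2 and Corollary 2.1. Appendices C and D prove Theorems 3 and 4. Sums over $t$ run from $1$ to $T$ unless stated otherwise.

## A Proofs of the Auxiliary Lemmas

**Lemma A.1.** *Let $h_t=\mu_t+n_t$ take values in a Euclidean space, with all three terms zero for $t\le0$. Suppose the $n_t$ are martingale differences with $\mathbb E\|n_t\|^2\le v$. Let $A_k$ be deterministic linear maps with $\|A_k\|\le1$ and $\sum_{k\ge0}\|A_k\|\le A$. Then*
$$\sum_t\mathbb E\Big\|\sum_{k\ge0}A_kh_{t-k}\Big\|^2\le2A^2\sum_t\mathbb E\|\mu_t\|^2+2ATv .$$

**Proof.** Cauchy–Schwarz gives $\|\sum_kA_k\mu_{t-k}\|^2\le A\sum_k\|A_k\|\|\mu_{t-k}\|^2$. Orthogonality gives $\mathbb E\|\sum_kA_kn_{t-k}\|^2\le v\sum_k\|A_k\|^2\le Av$. Combine the two bounds and sum over $t$. ∎

**Lemma A.2.** *In Algorithm 2, let $H=KD$, and set $\tau_{t,i}=q_t=0$ for $t\le0$. Then $a_{t,i}\le p_{t,i}\le1$, and (6) holds. The skews $s_{t,i}=\tau_{t,i}-\bar\tau_t$ satisfy*
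$$\operatorname{av}_is_{t,i}^2\le H\sum_{k=0}^{H-1}q_{t-k}.\tag{10}$$

**Proof.** Fix a coordinate. The bounds on $p_{t,i}$ and the lower bound in (6) follow from line 3. The upper bound in (6) follows by induction from
$$\tau_{t,i}\le\max(\tau_{t-1,i}+a_{t,i},\tau^+_{t,i})\le\max_j\tau_{t-1,j}+\max_ja_{t,j}.$$

Let $i,j$ be neighbors. Clocks are nondecreasing and each coordinate is sent once every $K$ iterations, so $\tau^+_{t,i}\ge\tau_{t-K,j}$. We claim that $\tau_{t,i}\ge\tau_{t-K,j}$. This is trivial for $t\le0$. If it holds at $t-1$, then
$$\tau_{t,i}\ge\min(\tau_{t-1,i}+1,\tau^+_{t,i})\ge\min(\tau_{t-1-K,j}+1,\tau_{t-K,j})=\tau_{t-K,j}.$$

Following shortest paths gives $\min_j\tau_{t,j}\ge\tau_{t-H,i}$ for every $i$. Hence
$$\operatorname{av}_is_{t,i}^2\le\operatorname{av}_i\big(\tau_{t,i}-\min_j\tau_{t,j}\big)^2\le\operatorname{av}_i\Big(\sum_{k=0}^{H-1}p_{t-k,i}\Big)^2\le H\sum_{k=0}^{H-1}q_{t-k}.\qquad∎$$

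## B Proof of Theorem 2

The following statement covers both algorithms.

**Proposition B.1.** *Assume A1, A3 and A4. Let $m_{0,i}=0$, $x_{1,i}=x_{\rm init}$, and*
$$m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)(p_{t,i}g_{t,i}+b_{t,i}),\qquad x_{t+1,i}=\sum_jW_{ij}x_{t,j}-\eta m_{t,i},$$
*where $p_{t,i}\in(0,1]^d$ and $b_{t,i}$ are predictable. Let $q_t=\operatorname{av}_ip_{t,i}$, with $q_t=0$ for $t\le0$. Suppose that*
$$p_{t,i}-q_t=s_{t,i}-s_{t-1,i}+e_{t,i},$$
*where $s_{t,i}$ and $e_{t,i}$ are predictable, $s_{0,i}=0$, and (10) holds for some integer $H\ge1$. Put*
$$\mathcal B=\sum_t\mathbb E\Big[\operatorname{av}_i\|b_{t,i}\|^2_{1/q_t}+\|\operatorname{av}_ie_{t,i}\delta_i(\bar x_t)\|^2_{1/q_t}\Big].$$
*If $\eta L\Lambda\le c_0$, then*
$$\frac1T\sum_t\mathbb E\big[\|\nabla_t\|_{q_t}^2+L^2\Xi_t\big]\lesssim R+\frac{\mathcal B}T,\tag{11}$$
$$\frac LT\sum_t\mathbb E[f(\bar x_t)-f^*]\lesssim(1+\eta LT)\Big(R+\frac{\mathcal B}T\Big).\tag{12}$$

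**Proof.** We may assume $\mathcal B<\infty$. Gradients grow at most linearly and $p_{t,i}\le1$, so by induction all iterates are square integrable. Every sum below, and $\zeta$, is therefore finite.

Set $\bar x_t=x_{\rm init}$ and $m_{t,i}=0$ for $t\le0$, and define
$$y_t=\operatorname{av}_is_{t,i}\delta_i(\bar x_t),\qquad w_t=\bar x_t-\eta\beta_1B\,\bar m_{t-1}+\eta y_{t-1}.$$
The momentum correction is standard (Yan et al., 2018; Chen et al., 2021). The term $y_t$ plays the role of the correctors used in stochastic approximation (Benveniste et al., 1990). The sequence $w_t$ is predictable, and $w_1=x_{\rm init}$. Let
$$\mathcal G=\sum_t\mathbb E\|\nabla_t\|_{q_t}^2,\qquad\mathcal D_k=\sum_t\mathbb E\|\bar x_t-\bar x_{t-k}\|^2,$$
$$\mathcal N=L^2\Big(\sum_t\mathbb E\,\Xi_t+H^2\mathcal D_1+\max_{1\le k\le H}\mathcal D_k+\sum_t\mathbb E\|w_t-\bar x_t\|^2\Big).$$

*Step 1: Bounding $\mathcal N$.* Write $h_{t,i}=p_{t,i}g_{t,i}+b_{t,i}=\mu_{t,i}+n_{t,i}$ with $n_{t,i}=p_{t,i}\xi_{t,i}$. By A3,
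$$\mathbb E_t\operatorname{av}_i\|n_{t,i}\|^2\le\sigma^2,\qquad\mathbb E_t\|\bar n_t\|^2\le\sigma^2/N .$$
We use the decomposition
$$\nabla f_i(x_{t,i})=\nabla_t+\delta_i(\bar x_t)+\big(\nabla f_i(x_{t,i})-\nabla f_i(\bar x_t)\big).\tag{13}$$
Together with $\operatorname{av}_ip_{t,i}^2\le q_t\le1$, it gives
$$\mathcal M:=\sum_t\mathbb E\operatorname{av}_i\|\mu_{t,i}\|^2\le4(\mathcal G+T\zeta^2+\mathcal N+\mathcal B).\tag{14}$$

Stack the nodes, with the root-mean-square norm over nodes. Then
$$m_t=\sum_{k\ge0}(1-\beta_1)\beta_1^kh_{t-k},\qquad (I-J)x_t=-\eta\sum_{j\ge0}(W^j-J)m_{t-1-j},$$
and $\|W^j-J\|\le\lambda^j$. Thus $(I-J)x_t/\eta$ is a filter of $h$ as in Lemma A.1, with $A=1/\rho$.

Similarly, $(\bar x_t-\bar x_{t-k})/\eta=-\sum_{j=1}^k\bar m_{t-j}$ is such a filter of $\bar h$, with $A=k$. So is $\beta_1B\bar m_{t-1}=\sum_{k\ge1}\beta_1^k\bar h_{t-k}$, with $A=B$. Finally, (10) and Cauchy–Schwarz give $\|y_t\|^2\le H^2\operatorname{av}_i\|\delta_i(\bar x_t)\|^2$. Therefore
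$$\begin{aligned}\sum_t\mathbb E\,\Xi_t&\le2\eta^2\big(\mathcal M/\rho^2+T\sigma^2/\rho\big),\\ \mathcal D_k&\le2\eta^2\big(k^2\mathcal M+kT\sigma^2/N\big),\\ \sum_t\mathbb E\|w_t-\bar x_t\|^2&\le4\eta^2\big(B^2\mathcal M+BT\sigma^2/N\big)+2\eta^2H^2T\zeta^2 .\end{aligned}$$
These bounds give $\mathcal N\lesssim\eta^2L^2(\Lambda^2\mathcal M+T\Gamma^2)$. Insert (14). For $c_0$ small, the resulting multiple of $\mathcal N$ can be moved to the left, and we obtain
$$\mathcal N\le C\big(c_0^2(\mathcal G+\mathcal B)+\eta^2L^2T\Gamma^2\big),\tag{15}$$
with $C$ independent of $c_0$.

*Step 2: The recursion for $w_t$.* Averaging the updates over the nodes gives
$$w_{t+1}-w_t=-\eta\bar h_t+\eta(y_t-y_{t-1}).$$
Define the predictable vectors
$$\begin{aligned}z_t&=\operatorname{av}_ip_{t,i}\big(\nabla f_i(x_{t,i})-\nabla f_i(\bar x_t)\big)+\bar b_t+\operatorname{av}_ie_{t,i}\delta_i(\bar x_t),\\ z'_t&=\operatorname{av}_is_{t-1,i}\big(\delta_i(\bar x_t)-\delta_i(\bar x_{t-1})\big).\end{aligned}$$
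Since $\operatorname{av}_i\delta_i=0$,
$$\bar h_t=q_t\nabla_t+\operatorname{av}_i(s_{t,i}-s_{t-1,i})\delta_i(\bar x_t)+z_t+\bar n_t .$$
The second term on the right equals $y_t-y_{t-1}-z_t'$. Hence
$$w_{t+1}=w_t-\eta(F_t+\bar n_t),\qquad F_t=q_t\nabla_t+z_t-z_t'.\tag{16}$$

We next bound $z_t$ and $z_t'$. For any vectors $v_i$, we have $(\operatorname{av}_ip_{t,i}v_i)^2\le q_t\operatorname{av}_iv_i^2$. Consequently,
$$\sum_t\mathbb E\|z_t\|_{1/q_t}^2\le3(\mathcal N+\mathcal B).\tag{17}$$

Let $\tilde q_t=\frac1H\sum_{k=1}^Hq_{t-k}\le1$. By (10), $\operatorname{av}_is_{t-1,i}^2\le H^2\tilde q_t$. Since a variance is at most a second moment, we also have $\operatorname{av}_i\|\delta_i(x)-\delta_i(x')\|^2\le L^2\|x-x'\|^2$. Applying Cauchy–Schwarz over nodes and then over coordinates gives
$$|\langle v,z_t'\rangle|\le\|v\|_{\tilde q_t}\,HL\|\bar x_t-\bar x_{t-1}\|\qquad\text{for all }v\in\mathbb R^d.\tag{18}$$
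To handle the delayed weight, note that
$$\|\nabla_t\|^2_{q_{t-k}}\le2\|\nabla_{t-k}\|^2_{q_{t-k}}+2L^2\|\bar x_t-\bar x_{t-k}\|^2 .$$
Averaging over $1\le k\le H$ and summing over $t$ yields
$$\sum_t\mathbb E\|\nabla_t\|_{\tilde q_t}^2\le2\mathcal G+2\mathcal N.\tag{19}$$

*Step 3: Descent.* Put $P_t=\|\nabla_t\|_{q_t}$, $\tilde P_t=\|\nabla_t\|_{\tilde q_t}$, and
$$\Theta_t=\|z_t\|_{1/q_t}+HL\|\bar x_t-\bar x_{t-1}\|+L\|w_t-\bar x_t\| .$$
By (17), $\sum_t\mathbb E\Theta_t^2\lesssim\mathcal N+\mathcal B$. By (18) and A1, we have $\|F_t\|\le P_t+\Theta_t$ and
$$\langle\nabla f(w_t),F_t\rangle\ge P_t^2-P_t\Theta_t-\tilde P_t\Theta_t-\Theta_t(P_t+\Theta_t).$$
Smoothness and (16) give
$$\mathbb E_tf(w_{t+1})\le f(w_t)-\eta\langle\nabla f(w_t),F_t\rangle+\frac{\eta^2L}2\Big(\|F_t\|^2+\frac{\sigma^2}N\Big).$$
We may assume $\eta L\le1/8$. Using $2P_t\Theta_t\le P_t^2/8+8\Theta_t^2$ and $\tilde P_t\Theta_t\le\tilde P_t^2/8+2\Theta_t^2$, we obtain
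$$\frac{\mathbb E_tf(w_{t+1})-f(w_t)}\eta\le-\frac34P_t^2+\frac18\tilde P_t^2+12\Theta_t^2+\frac{\eta L\sigma^2}{2N}.\tag{20}$$
Take expectations, sum over $t$, and apply (19):
$$\frac12\mathcal G\le\frac\Delta\eta+\frac{\eta LT\sigma^2}{2N}+C(\mathcal N+\mathcal B).$$
For $c_0$ small, (15) now gives $\mathcal G+\mathcal N\lesssim TR+\mathcal B$. This proves (11).

For (12), sum (20) over the first $t-1$ iterations and drop the negative term. The bounds just proved give
$$\mathbb Ef(w_t)-f^*\lesssim\eta(TR+\mathcal B)\qquad\text{for all }t\le T .$$
Smoothness and the inequality $\|\nabla f\|^2\le2L(f-f^*)$ imply
$$f(\bar x_t)-f^*\le2\big(f(w_t)-f^*\big)+L\|w_t-\bar x_t\|^2 .$$
Multiplying by $L$, averaging over $t$ and using the bound on $\mathcal N$ proves (12). ∎

**Proof of Theorem 2.** Apply Proposition B.1 with $b_{t,i}=e_{t,i}=0$ and $s_{t,i}=\tau_{t,i}-\bar\tau_t$. The clocks are predictable, Lemma A.2 gives (10), and $\mathcal B=0$. ∎

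**Proof of Corollary 2.1.** Take $c_1\le\min(c_0,1)$, and let $R_0$ be $R$ with $\Gamma_0$ in place of $\Gamma$. The choice of $\eta$ gives $R_0\lesssim R_T$ and $\eta LTR_0\le3L\Delta$. In case (i), $\zeta\le\zeta_0$, so $R\le R_0$.

In case (ii), $\|\nabla f_i\|^2\le2L(f_i-\inf f_i)$. We use this to bound gradients by function values, as in Khaled and Richtárik (2023):
$$\operatorname{av}_i\|\delta_i(x)\|^2\le\operatorname{av}_i\|\nabla f_i(x)\|^2\le2L(f(x)-f^*)+2\zeta_0^2 .$$
By (12), $\zeta^2\le2\zeta_0^2+C(1+\eta LT)R$. Substituting this into (7) gives
$$R\le2R_0+C\big(\eta^2L^2\Lambda^2+\eta^3L^3\Lambda^2T\big)R .$$
Since $\Gamma_0^2\ge\Lambda^2\zeta_0^2\ge\Lambda^2L\Delta$, the expression in parentheses is at most $c_1^2+c_1^3$. For $c_1$ small, it follows that $R\le4R_0$. In both cases we have shown
$$R\lesssim R_T,\qquad\zeta^2\lesssim\zeta_0^2+R_T.\tag{21}$$
Theorem 2 completes the proof. ∎

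## C Proof of Theorem 3

We remove the weight by Cauchy–Schwarz, in the manner of Ward et al. (2019). Let $Y=\frac1T\sum_t\mathbb E\|\nabla_t\|$, which is finite. By (9), every coordinate of $1/q_t$ is at most
$$Q_t=\Big(2+\frac\gamma\epsilon\sum_{k=1}^{t-1}\beta_2^{t-1-k}\operatorname{av}_i\|g_{k,i}\|^2\Big)^{1/2}.$$
By (13), $\operatorname{av}_i\|g_{k,i}\|^2\le4(\|\nabla_k\|^2+\chi_k)$, where
$$\chi_k=\operatorname{av}_i\|\delta_i(\bar x_k)\|^2+L^2\Xi_k+\operatorname{av}_i\|\xi_{k,i}\|^2 .$$
By (8) and (21), $\frac1T\sum_k\mathbb E\chi_k\lesssim\sigma^2+\zeta_0^2+R_T$. Subadditivity of the square root gives
$$Q_t\le\sqrt2+\frac2{\sqrt\epsilon}\Big(\gamma\sum_{k<t}\beta_2^{t-1-k}\chi_k\Big)^{1/2}+\frac{2\sqrt\gamma}{\sqrt\epsilon}\sum_{k<t}\beta_2^{(t-1-k)/2}\|\nabla_k\| .$$
Using Jensen's inequality and $1-\sqrt{\beta_2}\ge\gamma/2$, we get
$$\frac1T\sum_t\mathbb EQ_t\lesssim1+\frac{\sigma+\zeta_0+\sqrt{R_T}}{\sqrt\epsilon}+\frac Y{\sqrt{\gamma\epsilon}} .$$
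Since $\|\nabla_t\|\le\|\nabla_t\|_{q_t}\sqrt{Q_t}$, Cauchy–Schwarz and Corollary 2.1 yield
$$Y^2\lesssim R_T\Big(1+\frac{\sigma+\zeta_0}{\sqrt\epsilon}\Big)+\frac{R_T^{3/2}}{\sqrt\epsilon}+\frac{R_TY}{\sqrt{\gamma\epsilon}} .$$
The middle term is at most $R_T+R_T^2/\epsilon$. Applying Young's inequality to the last term and moving $Y^2/2$ to the left finishes the proof. ∎

## D Proof of Theorem 4

Under A2, we have $\operatorname{av}_i\delta_i^2\le G^2\mathbf 1$, so $\zeta^2\le dG^2$. We may also assume $\sigma^2\le dG^2$. Take $H=1$, so that $\Lambda\le2(1/\rho+B)$ and $\Gamma^2\lesssim\Lambda^2dG^2$.

If $\eta L\Lambda>c_0$, the claim holds because its left side is at most $dG^2$. Assume therefore that $\eta L\Lambda\le c_0$.

Divide $\hat v$, $\tilde u$ and $u$ by $\epsilon$, keeping the same names. Set $\tilde u_{0,i}=\hat v_0$ and $p_{t,i}=u_{t,i}^{-1/2}$. The direction $p_{t,i}m_{t,i}$ obeys the momentum recursion of Proposition B.1, with
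$$b_{t,i}=\beta_1B\,(p_{t,i}-p_{t-1,i})\,m_{t-1,i}.$$
We apply the proposition with $s_{t,i}=0$ and $e_{t,i}=p_{t,i}-q_t$. Jensen's inequality gives $q_t\ge\bar u_t^{-1/2}$, so (11) controls the required left side. It remains to bound $\mathcal B$.

*The tracker.* Fix a coordinate, and write $|v|_N=(\operatorname{av}_iv_i^2)^{1/2}$ for $v\in\mathbb R^N$. Let $\partial_t=\hat v_{t-1}-\hat v_{t-2}$, so that $|\partial_t|_N=\omega_t$. Let $\theta_t=(I-J)\tilde u_t$, so that $\theta_0=0$. Then
$$\theta_t=(W-J)(\theta_{t-1}+\partial_t),\qquad\tilde u_t-\tilde u_{t-1}=(W-I)\theta_{t-1}+W\partial_t .$$
Define $\Omega_0=0$ and $\Omega_t=\lambda\Omega_{t-1}+\omega_t$. Induction gives $|\theta_t|_N\le\lambda\Omega_t$, and then $|\tilde u_t-\tilde u_{t-1}|_N\le2\Omega_t$.

Put $y_i=|u_{t,i}-\bar u_t|$ and $z_i=|u_{t,i}-u_{t-1,i}|$. The map $\max(\cdot,1)$ is 1-Lipschitz, so it increases neither variances nor increments. Hence
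$$|y|_N\le\lambda\Omega_t,\qquad|z|_N\le2\Omega_t .$$
We also use the elementary bound
$$|a^{-1/2}-b^{-1/2}|\le a^{-1/2}\min\big(|a-b|,|a-b|^{1/2}\big)\qquad(a,b\ge1).\tag{22}$$

*The disagreement term.* By (22),
$$\operatorname{av}_ie_{t,i}^2\le\operatorname{av}_i\big(p_{t,i}-\bar u_t^{-1/2}\big)^2\le\bar u_t^{-1}\lambda^2\Omega_t^2\le q_t\lambda^2\Omega_t^2 .$$
We also have $\operatorname{av}_ie_{t,i}^2\le\operatorname{av}_ip_{t,i}^2\le q_t$. Cauchy–Schwarz therefore gives
$$\frac{(\operatorname{av}_ie_{t,i}\delta_i(\bar x_t))^2}{q_t}\le G^2\min(1,\lambda^2\Omega_t^2)\le2G^2\psi(\lambda\Omega_t).\tag{23}$$

*The momentum term.* By (22), $|p_{t,i}-p_{t-1,i}|$ is at most $p_{t,i}\min(z_i,\sqrt{z_i})$. It is also at most $\min(1,z_i)$. Moreover, $p_{t,i}/q_t\le\sqrt{\bar u_t/u_{t,i}}\le\sqrt{1+y_i}$. Thus
$$\frac{(p_{t,i}-p_{t-1,i})^2}{q_t}\le\min(z_i^2,\sqrt{z_i})\sqrt{1+y_i}\le\min\big(z_i^2+z_iy_i,\ z_i+\sqrt{z_iy_i}\big).$$
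The node average of the right side is at most $\min(6\Omega_t^2,4\Omega_t)\le12\psi(\Omega_t)$. Since $|m_{t-1,i}|\le G$,
$$\frac{\operatorname{av}_ib_{t,i}^2}{q_t}\le12\beta_1^2B^2G^2\psi(\Omega_t).\tag{24}$$

*Summation.* We have $\Omega_t=\sum_{k=0}^{t-1}\rho\lambda^k(\omega_{t-k}/\rho)$, and the weights $\rho\lambda^k$ sum to at most one. The function $\psi$ is convex on $[0,\infty)$, with $\psi(0)=0$. Hence, for every $c\ge0$,
$$\sum_t\psi(c\,\Omega_t)\le\sum_t\psi(c\,\omega_t/\rho).$$
Summing (23) and (24) over iterations and coordinates bounds $\mathcal B/T$ by a numerical multiple of the last line of Theorem 4. ∎

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
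- V. Borkar. Asynchronous stochastic approximations. *SIAM Journal on Control and Optimization*, 1998.
- X. Chen, B. Karimi, W. Zhao, P. Li. On the convergence of decentralized adaptive gradient methods. arXiv:2109.03194, 2021.
- A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. *TMLR*, 2023.
- D. Kingma, J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
- A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.
- L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM*, 1978.
- X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? *NeurIPS*, 2017.
- W. Liu, A. Panda, U. Pandey, et al. Compressed decentralized momentum stochastic gradient methods for nonconvex optimization. arXiv:2508.04950, 2025.
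- W. Liu, A. Panda, U. Pandey, et al. LoDAdaC: A unified local training-based decentralized framework with adaptive gradients and compressed communication. *TMLR*, 2026. arXiv:2604.09970.
- P. Nazari, D. A. Tarzanagh, G. Michailidis. DADAM: A consensus-based distributed adaptive gradient method for online optimization. arXiv:1901.09109, 2019.
- S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.
- S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. arXiv:2411.02853, 2024.
- J. Wang, Z. Xu, Z. Garrett, Z. Charles, L. Liu, G. Joshi. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.
- Z. Wang, J. Zhang, X. Wu, M. Johansson. From promise to practice: Realizing high-performance decentralized training. arXiv:2410.11998, 2024.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *ICML*, 2019.
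- Y. Yan, T. Yang, Z. Li, Q. Lin, Y. Yang. A unified analysis of stochastic momentum methods for deep learning. *IJCAI*, 2018.
- Z. Zhou, Q. Zhang, G. Lu, H. Wang, W. Zhang, Y. Yu. AdaShift: Decorrelation and convergence of adaptive learning rate methods. *ICLR*, 2019.
- L. Ziyin, Z. Wang, M. Ueda. LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.
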